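# Sampling before vs. after resampling: the lifetime of a particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine for how many time steps a particle filter with $N$ particles remains accurate. We treat the Sampling Importance Resampling (SIR) algorithm with optimal conditional importance distribution (CID), and the fully adapted auxiliary particle filter (FA). The data come from a stationary model whose hidden chain is geometrically ergodic, with a positive continuous transition density. The observation density is arbitrary, and the filter is started in steady state. To each algorithm we attach a ratio $H$ of smoothing to sampling densities, evaluated at the true state. Suppose that $\mathrm P(H>t)=t^{-\kappa+o(1)}$, and let $\alpha>0$. With probability tending to one, the estimates of a bounded moment and of the predictive likelihood are accurate at all times up to $N^{\kappa-\alpha}$. Before time $N^{\kappa+\alpha}$, the estimated likelihood of some $O(\log N)$ consecutive observations is wrong by a power of $N$. The exponents satisfy $\kappa^{\rm FA}/2\le\kappa^{\rm SIR}\le\kappa^{\rm FA}$, and both bounds are attained, so resampling first can square the lifetime. In stationary ARCH models observed in Gaussian noise, both exponents equal the golden ratio. In stable linear Gaussian models they are explicit.

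**Keywords** Sequential Monte Carlo, Auxiliary Particle Filtering, Resampling, Long Run Accuracy, Filter Stability.

## 1 Introduction

Let $\{X_n,Y_n\}_{n\in\mathbb Z}$ be a stationary hidden Markov chain (HMC), with transition pdf $p(x_n|x_{n-1})$ and observation pdf $p(y_n|x_n)$. The state lives in $\mathbb R^d$, or in a countable set with counting measure. We write $\mathbf y_{:n}=\{y_i\}_{i\le n}$, and $p_{k|n}$ for the pdf of $X_k$ given $\mathbf y_{:n}$, with $n=\infty$ allowed. The norm $\|\cdot\|$ is the $L^1$ distance between laws, and $c,C$ are positive constants whose values may change. Our standing assumption is the following.

**(A)** The pdf $p(x_n|x_{n-1})$ is positive and continuous, and the chain $\{X_n\}$ is geometrically ergodic.

Nothing is assumed about $p(y_n|x_n)$. A particle filter estimates, at each time $n$, the predictive likelihood $p(y_{n+1}|\mathbf y_{:n})$ and a moment $\Theta_n=\mathrm E_{p_{n|n}}(f(X))$. We fix a function $f$ with $0\le f\le1$.

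The optimal SIR algorithm [2] and the FA algorithm [3] differ only by the order of sampling and resampling. Petetin and Desbouvries [1] compared them for finite $N$ over one step. They proved that resampling first gives the smaller conditional variance, and they explored long runs by simulation. Comparisons over several steps are available for asymptotic variances [4] [5], where $N\to\infty$ at a fixed horizon. An online filter works in the opposite regime: $N$ is fixed in advance, and the horizon may be much larger than $N$.

Most long run results control the error at each time separately, its time average, or its asymptotic variance [6] [7] [8] [9]. Gerber [10] studied accuracy at all times $n\le T$ simultaneously. For a Gaussian model with null observations, he showed that $N$ of order $\log T$ is necessary and sufficient. Del Moral and Gerber [11] extended the sufficiency to many non compact models, under a uniform condition on the observations (bounded increments, in the case of a random walk). As they point out, data drawn from the model meet that condition only over finite horizons.

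In this paper the data are drawn from the model, and we compute the exponent of the time to first failure. It is the tail exponent $\kappa$ of one random variable, whenever that exponent exists. Keeping both estimates accurate over $T$ steps then takes about $T^{1/\kappa}$ particles. Since the variable depends on the order of the steps, we obtain a global comparison of the two algorithms.

The role of a density ratio evaluated at a draw from the target is known in importance sampling [12]. Tail conditions of this kind appear in the sequential bounds of [13], which need $N$ to exceed the horizon. Our power law is also reminiscent of the Pareto law of sequential decoding [14].

The algorithms are described in §2, and the main theorem is proved in §3. In §4 we compare the two exponents. In §5 we compute them for the ARCH and Gaussian models used in [1].

## 2 The algorithms and their lifetime

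We start from $N$ independent draws $x_0^i$ from $p_{0|0}$, with weights $\omega_0^i=1/N$. Given $\{x_{n-1}^i,\omega_{n-1}^i\}_{i=1}^N$, one iteration is as follows.

**W.** Compute $w_n^i\propto\omega_{n-1}^i\,p(y_n|x_{n-1}^i)$, with sum one. Then run one of three loops.

- *SIR loop.* **S.** Draw $\tilde x_n^i\sim p(x_n|x_{n-1}^i,y_n)$. **R.** Resample the $x_n^i$ from $\sum_jw_n^j\delta_{\tilde x_n^j}$. Set $\omega_n^i=1/N$.
- *FA loop.* **R.** Resample points $\tilde x_{n-1}^i$ from $\sum_jw_n^j\delta_{x_{n-1}^j}$. **S.** Draw $x_n^i\sim p(x_n|\tilde x_{n-1}^i,y_n)$. Set $\omega_n^i=1/N$.
- *Sequential importance sampling (SIS) loop.* **S.** Draw $x_n^i\sim p(x_n|x_{n-1}^i,y_n)$. Set $\omega_n^i=w_n^i$.

Resampling may be multinomial, residual or stratified. The SIR and FA algorithms always use their own loop. A *hybrid* algorithm, as in [1], chooses between the SIS and FA loops from the particles and data available so far. We require that it use the FA loop whenever some $w_n^i$ leaves $[1/(\Lambda N),\Lambda/N]$, for a fixed $\Lambda\ge1$ (see [15] for rules based on the largest weight).

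The moment estimate and the ratios of estimated to true likelihoods are

$$\widehat\Theta_n=\sum_i\omega_n^if(x_n^i),\qquad g_n=\frac{\sum_i\omega_n^i\,p(y_{n+1}|x_n^i)}{p(y_{n+1}|\mathbf y_{:n})},\qquad L_{m,n}=\prod_{j=m}^{n-1}g_j .$$

Thus $L_{m,n}$ is the factor by which the likelihood of $\mathbf y_{m+1:n}$ is misestimated. The *lifetime* at precision $\varepsilon$ is

$$\tau(\varepsilon)=\min\{n\ge0:\ |\widehat\Theta_n-\Theta_n|>\varepsilon\ \text{ or }\ |g_n-1|>\varepsilon\}.$$

All probabilities are taken over both the data and the algorithm.

## 3 A long run analysis of the SIR and FA algorithms

Let

$$H^{\rm FA}=\frac{p_{0|\infty}(X_0)}{p_{0|0}(X_0)},\qquad H^{\rm SIR}=\frac{p_{0|1}(X_0)}{p_{0|0}(X_0)}\times\frac{p_{1|\infty}(X_1)}{p_{1|1}(X_1)}. \tag{1}$$

These variables measure how much later observations raise the credibility of the true state. Informally, a particle whose credibility is raised more than $N$ times outweighs all the others, and such a particle appears at a rate of about $\mathrm P(H>N)$.

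**Theorem 1** *Assume* (A). *Let $H=H^{\rm SIR}$ for the SIR algorithm, and $H=H^{\rm FA}$ for the FA and hybrid algorithms. Let $\alpha>0$.*

(i) *If $\mathrm E(H^q)<\infty$ for some $q>0$, there are $\gamma,C>0$ such that for all $N,T\ge1$,*

$$\mathrm P\big(\tau(N^{-\gamma})\le T\big)\le C\,T\,N^{-q+\alpha}.$$

(ii) *If $\mathrm P(H>t)=t^{-\kappa+o(1)}$ as $t\to\infty$, with $0<\kappa<\infty$, there are $\gamma,C>0$ such that, with probability tending to one as $N\to\infty$,*

$$L_{m,n}\notin[N^{-\gamma},N^{\gamma}]\quad\text{for some }0\le m<n\le N^{\kappa+\alpha}\text{ with }n-m\le C\log N .$$

The event in (ii) forces $|\log g_j|>\gamma/C$ for some $j<n$. Hence the following holds.

**Corollary 1** *Under the assumptions of* (ii), *for every $\alpha>0$ and every $\varepsilon>0$ small enough (depending on $\alpha$),*

$$\mathrm P\big(N^{\kappa-\alpha}\le\tau(\varepsilon)\le N^{\kappa+\alpha}\big)\to1 .$$

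The rest of this section proves Theorem 1.

### 3.1 A common description

We use the Feynman–Kac formalism [16].

- For the FA and hybrid algorithms, let $z_k^i=x_k^i$, $Z_k=X_k$ and $\eta_k=p_{k|k}$.
- For the SIR algorithm, let $z_k^i=(x_k^i,\tilde x_{k+1}^i)$, $Z_k=(X_k,X_{k+1})$ and $\eta_k=p_{k|k}(x_k)\,p(x_{k+1}|x_k,y_{k+1})$.

Let $Q_{k,k+1}$ be the kernel which weights $z_k$ by $p(y_{k+1}|x_k)/p(y_{k+1}|\mathbf y_{:k})$, and then draws the new coordinate of $z_{k+1}$ from the optimal CID. Put

$$Q_{k,n}=Q_{k,k+1}\cdots Q_{n-1,n},\qquad h_{k,n}=Q_{k,n}1,\qquad h_k^*=\sup_{n\ge k}h_{k,n}\ge1 .$$

Then $\eta_kQ_{k,n}=\eta_n$. For $n>k$, $h_{k,n}$ equals

$$\frac{p(\mathbf y_{k+1:n}|x_k)}{p(\mathbf y_{k+1:n}|\mathbf y_{:k})}\ \ \text{(FA)},\qquad \frac{p(y_{k+1}|x_k)\,p(\mathbf y_{k+2:n}|x_{k+1})}{p(\mathbf y_{k+1:n}|\mathbf y_{:k})}\ \ \text{(SIR)}. \tag{2}$$

In both cases it is the density w.r.t. $\eta_k$ of the law of $Z_k$ given $\mathbf y_{:n}$. So $\{h_{k,n}\}_{n>k}$ is a martingale under $\mathrm P(\mathrm d\mathbf y)\eta_k(\mathrm dz)$.

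The law of $Z_k$ given all the data also has a density $h_{k,\infty}$ w.r.t. $\eta_k$, as one sees by conditioning on the next state. This density closes the martingale, and $H=h_{0,\infty}(Z_0)$. Therefore $\mathrm E(H^q)=\mathrm E\,\eta_k(h_{k,\infty}^{1+q})$. When this is finite, Doob's inequality gives

$$\vartheta(t):=\mathrm E\,\eta_k\big(h_k^*1_{\{h_k^*>t\}}\big)\le Ct^{-q}. \tag{3}$$

Let $\mathcal F_k$ be generated by the whole sequence $\mathbf Y$ and by the particles and their parents up to time $k$, with $\mathcal F_{-1}=\sigma(\mathbf Y)$. Let $\eta_k^N=\sum_i\omega_k^i\delta_{z_k^i}$, so that $g_k=\eta_k^N(h_{k,k+1})$. Write $\pi(i)$ for the index of the parent of $z_k^i$. We use three properties of the algorithms.

- The weights $\omega_k^i$ are $\mathcal F_{k-1}$-measurable and lie in $[1/(\Lambda N),\Lambda/N]$.
- Given $\mathcal F_{k-1}$, the pairs $(\pi(i),z_k^i)$ are independent.
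- For $\psi\ge0$ and $\mathcal F_{k-1}$-measurable $\chi^j\ge0$,

$$\mathrm E\Big(\sum_i\omega_k^i\chi^{\pi(i)}\psi(z_k^i)\Big|\mathcal F_{k-1}\Big)=\frac1{g_{k-1}}\sum_j\omega_{k-1}^j\chi^j\,Q_{k-1,k}\psi(z_{k-1}^j). \tag{4}$$

We denote by $\nu_k(\psi)$ the value of (4) for $\chi\equiv1$, and set $\nu_0=\eta_0$. Iterating (4),

$$\mathrm E\big(L_{m,k}\,\eta_k^N(\psi)\big|\mathcal F_m\big)=\eta_m^N(Q_{m,k}\psi). \tag{5}$$

### 3.2 Two properties of the exact filter

We use two known facts about a stationary, irreducible, aperiodic and geometrically ergodic chain. First [17],

$$\mathrm E\|\mathrm P(X_\ell\in\cdot|X_0)-\mathrm P(X_\ell\in\cdot)\|\le Ce^{-c\ell}. \tag{6}$$

Second [18], the number of visits of $X_0,\dots,X_\ell$ to a given set deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/(\ell+1)}$.

The first lemma rests on the exchange argument of [19] [20].

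**Lemma 1** $\ \beta(\ell):=\mathrm E\|\mathrm P(X_\ell\in\cdot|X_0,\mathbf Y_{:\ell})-\mathrm P(X_\ell\in\cdot|\mathbf Y_{:\ell})\|\le Ce^{-c\ell}$.

*Proof* Choose a compact set $K$ with $\mathrm P(X_0\notin K)\le1/10$, and $a\in(0,1)$ with $a\le p(x'|x)\le1/a$ on $K\times K$. Let $\mathbf X'_{0:\ell}$ be a conditionally independent copy of $\mathbf X_{0:\ell}$ given $\mathbf Y_{:\ell}$. Then $\beta(\ell)$ is the mean distance between the conditional laws of $(X_0,X_\ell)$ and $(X_0,X'_\ell)$.

The joint conditional pdf of the two paths is $\prod_{j=1}^\ell t_j$, with $t_j=p(x_j|x_{j-1})p(x'_j|x'_{j-1})$, times a factor that is symmetric in each pair $(x_j,x_j')$. Let $I_j$ indicate that the four arguments of $t_j$ lie in $K$. Write $t_j=a^2I_j+t_j'$, so that $0\le t'_j\le(1-a^4)^{I_j}t_j$, and expand the product.

A term containing $a^2I_j$ is invariant under the exchange of the two paths from time $j$ on. It thus contributes equally to the two laws, whence $\beta(\ell)\le2\,\mathrm E(1-a^4)^{\sum_jI_j}$.

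Unconditionally, each path has the law of the hidden chain. With probability at least $1-Ce^{-c\ell}$, each is outside $K$ at most $\ell/5$ times, and then $\sum_jI_j\ge\ell/5$. □

The second lemma says that large values of $H$ cannot be foreseen.

**Lemma 2** *Let $k=m+\ell$ and $n=k+\ell$, with $\ell\ge2$. Let $E$ be an event determined by $\mathbf Y_{:m}$ and by variables independent of the HMC. Then for all $t>0$,*

$$\mathrm P\big(E,\ h_{k,n}(Z_k)>t\big)\ge\mathrm P(E)\,\mathrm P(H>8t)-Ce^{-c\ell}.$$

*Proof* Let $j=m+\lfloor\ell/2\rfloor$. Define $H'$ as $h_{k,n}(Z_k)$, but with the denominator in (2) replaced by $p(\mathbf Y_{k+1:n}|X_j,\mathbf Y_{j+1:k})$. Since $H'$ only involves times $\ge j$, (6) gives

$$\mathrm P(E,\ H'>2t)\ge\mathrm P(E)\,\mathrm P(H'>2t)-Ce^{-c\ell}.$$

If a variable has pdf $p'$ and $p$ is another pdf, then $p'/p$ at that variable leaves $[1/2,2]$ with probability at most $2\|p-p'\|$. We apply this twice.

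- The laws of $\mathbf Y_{k+1:n}$ given $(X_j,\mathbf Y_{:k})$ and given $\mathbf Y_{:k}$ have ratio $h_{k,n}(Z_k)/H'$. Their mean distance is at most $\beta(k-j)$.
- The laws of $Z_k$ given $\mathbf Y$ and given $\mathbf Y_{:n}$ have ratio $h_{k,\infty}(Z_k)/h_{k,n}(Z_k)$. Later observations inform on $Z_k$ only through $X_n$, so their mean distance is at most $\beta(\ell)$ (FA) or $\beta(\ell-1)$ (SIR).

Outside an event of probability $Ce^{-c\ell}$, therefore, $h_{k,\infty}(Z_k)>8t$ implies $H'>2t$, which implies $h_{k,n}(Z_k)>t$. □

### 3.3 The particles before the first failure

From now on $N$ is large and (3) holds for some $q>0$. The horizon $T$, the parameters $S\ge2$, $\bar u\ge1$, $\delta$, $\delta'$ used below, and their inverses, are bounded by fixed powers of $N$.

Let $\theta=N^{-D}$, where $D$ is a large constant chosen last. A term is *negligible* if it is at most $\theta$ times a power of $N$ that does not depend on $D$.

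For $k=m+\ell$ let

$$r_m(z)=\int h_k^*(z')\,\big|Q_{m,k}(z,\mathrm dz')-h_{m,k}(z)\eta_k(\mathrm dz')\big| .$$

Without the factor $h_k^*$, the mean $\mathrm E\,\eta_m(r_m)$ would be $\beta(\ell)$ (FA) or $\beta(\ell-1)$ (SIR). Splitting at $h_k^*=t$ thus gives $\mathrm E\,\eta_m(r_m)\le Cte^{-c\ell}+2\vartheta(t)$. By (3), this is exponentially small in $\ell$ for a suitable $t$.

We fix $\ell=\lceil C_D\log N\rceil$ so that $\mathrm E\,\eta_m(r_m)\le\theta^2$ and the error term of Lemma 2 is at most $\theta$. A particle of time $m$ is called *bad* if it lies in $\mathcal B_m=\{r_m>\theta\}$. We have $\mathrm E\,\eta_m(\mathcal B_m)\le\theta$.

Let $u_k=\eta^N_{k-\ell}(h_{k-\ell,k})$ for $k\ge\ell$, and $u_k=1$ for $k<\ell$. If no particle of time $m=k-\ell\ge0$ is bad, then

$$|\eta_m^N(Q_{m,k}\psi)-u_k\,\eta_k(\psi)|\le\theta\qquad\text{whenever }0\le\psi\le h_k^*. \tag{7}$$

So the particles of time $m$ affect the conditional mean (5) essentially through the single number $u_k$. Define

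$$\sigma=\min\{n:\ L_{m,n}\notin[1/S,S]\text{ for some }m\ge0\text{ with }0<n-m\le2\ell\},$$

$$\Omega_k=\{\sigma>k,\ \max_{j\le k}u_j\le\bar u\},\qquad\Omega_k'=\Omega_k\cap\{\text{no bad particle before time }k\}.$$

Both events belong to $\mathcal F_{k-1}$, and $\Omega_k$ involves the data only through $\mathbf Y_{:k}$.

**Lemma 3** *Let $0\le\psi\le h_k^*$, where $\psi$ may depend on $\mathbf Y$. For any $u\ge1$,*

$$\mathrm E\big(\eta_k^N(\psi)\,1_{\Omega_k'\cap\{u_k\le u\}}\big)\le S\big(u\,\mathrm E\,\eta_k(\psi)+\theta\big). \tag{8}$$

*For $k\le T$, the probability that $\Omega_k$ holds and some particle of time at most $k$ is bad is negligible.*

*Proof* Let $m=k-\ell\ge0$. On $\Omega'_k$ we have $\eta_k^N(\psi)\le SL_{m,k}\eta_k^N(\psi)$. Enlarge the event in (8) to the $\mathcal F_m$-event that $u_k\le u$ and no particle of time $m$ is bad. Then apply (5) and (7). If $k<\ell$, use instead $\mathrm E(L_{0,k}\eta_k^N(\psi)|\mathbf Y)=\eta_k(\psi)$.

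If $\Omega_k$ holds and the first bad particle appears at time $j\le k$, then $\Omega_j'$ holds and $\eta_j^N(\mathcal B_j)\ge1/(\Lambda N)$. By (8) this has probability at most $\Lambda NS(\bar u+1)\theta$. Sum over $j$. □

We next control the sampling errors. Let

$$\Psi_k=\{Q_{k,n}1,\ Q_{k,n}f:\ k\le n\le T+1\},\qquad e_k=\max_{\psi\in\Psi_k}|\eta_k^N(\psi)-\nu_k(\psi)|,$$

where $f$ acts on the coordinate $x_n$. Each $\psi\in\Psi_k$ satisfies $0\le\psi\le h_k^*$ and $\eta_k(\psi)\le1$. Moreover $Q_{j,k}\psi\in\Psi_j$ for $j\le k$.

**Lemma 4** *Let $k\le T$.*

(a) *Suppose that $\sigma>k$, that no particle before time $k$ is bad, and that $e_j\le\delta$ for $k-\ell<j<k$. Then*

$$u_k\le S(1+\ell\delta),\qquad\max_{\psi\in\Psi_k}|\nu_k(\psi)-\eta_k(\psi)|\le3\ell S^2\delta .$$

(b) *Let $b=N\delta'^2/[\ell^2(1+\delta'+3\ell S^2\delta)]$. Up to a negligible term,*

$$\mathrm P\big(\Omega_k',\ \max_{j<k}e_j\le\delta,\ e_k>\delta'\big)\le CS\bar u\,\frac Nb\,\vartheta(b).$$

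*Proof* (a) Let $m=k-\ell\ge0$. Since $L_{m,j}\nu_j=L_{m,j-1}\eta^N_{j-1}Q_{j-1,j}$,

$$L_{m,k}\,\nu_k(\psi)=\eta_m^N(Q_{m,k}\psi)+\sum_{m<j<k}L_{m,j}\,(\eta_j^N-\nu_j)(Q_{j,k}\psi).$$

With $\psi=1$ we get $|L_{m,k}-u_k|\le\ell S\delta$. For $\psi\in\Psi_k$, (7) gives $|L_{m,k}\nu_k(\psi)-u_k\eta_k(\psi)|\le\theta+\ell S\delta$. Both claims follow, since $1/S\le L_{m,k}\le S$ and $\theta\le\delta$. If $k<\ell$, take $m=0$, include $j=0$ in the sum, and replace the first term by $\eta_k(\psi)$.

(b) We truncate, as in the Fuk–Nagaev inequality [21]. Let $\psi_b=h_k^*1_{\{h_k^*>b\}}$. Given $\mathcal F_{k-1}$, the probability that some particle has $h_k^*>b$, or that $\nu_k(\psi_b)>\delta'/2$, is at most

$$(\Lambda N/b+2/\delta')\,\nu_k(\psi_b)\le C(N/b)\,\nu_k(\psi_b).$$

By (8), the mean of this quantity on $\Omega_k'$ obeys the stated bound.

Outside these two events, $e_k>\delta'$ requires that $\eta_k^N(\psi1_{\{h_k^*\le b\}})$ deviate from its conditional mean by more than $\delta'/2$, for some $\psi\in\Psi_k$. This is a sum of conditionally independent terms in $[0,\Lambda b/N]$, and by (a) its mean is at most $1+3\ell S^2\delta$. Bernstein's inequality bounds the probability by $2e^{-\ell^2/(8\Lambda)}$. The sum over $\Psi_k$ is negligible. □

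### 3.4 Proof of Theorem 1 (i)

We may assume that $N$ is large and $T\le N^q$. Choose $\gamma$ with $4\gamma(1+q)<\alpha$, and take $S=2$, $\bar u=4$ and $\delta=\delta'=N^{-2\gamma}$. Let $k_0$ be the first time $k\le T$ at which $e_k>\delta$ or a particle is bad, with $k_0=T+1$ if there is none.

We show by induction that $\Omega_k'$ holds for $k\le\min(k_0,T)$. This is clear for $k=0$. If it holds for some $k<k_0$, Lemma 4 (a) gives

$$|g_j-1|\le13\ell\delta,\qquad|\widehat\Theta_j-\Theta_j|\le13\ell\delta\qquad(j\le k). \tag{9}$$

Since $\ell^2\delta\to0$, products of at most $2\ell$ such $g_j$ lie in $[1/2,2]$. So if $k<T$, then $\sigma>k+1$, and $u_{k+1}\le4$ by Lemma 4 (a). This completes the induction.

By (9), $\tau(N^{-\gamma})\ge k_0$. In Lemma 4 (b) we have $b\ge N^{1-4\gamma}/(2\ell^2)$. With Lemma 3 and (3), for each $k\le T$,

$$\mathrm P(k_0=k)\le CNb^{-1-q}+\text{negligible}\le CN^{-q+\alpha}.$$

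Summing over $k$ ends the proof. □

### 3.5 Proof of Theorem 1 (ii)

It is enough to treat small $\alpha$. Write $x\lesssim y$ for $x\le N^{o(1)}y$. Here (3) holds for all $q<\kappa$, so $\vartheta(t)\le t^{-\kappa+o(1)}$. Choose $\gamma$ with $\gamma(4+2\kappa+4/\kappa)<\alpha$, and take

$$T=\lfloor N^{\kappa+\alpha}\rfloor,\qquad S=N^\gamma,\qquad\delta=N^{2\alpha/\kappa},\qquad\bar u=S(1+\ell\delta).$$

We must show that $\mathrm P(\sigma>T)\to0$. Suppose instead that $\mathrm P(\sigma>T)\ge c_0>0$ along a subsequence.

*Step 1: a filter that has not failed is usually in a good state.* With $\delta'=\delta$, the bound of Lemma 4 (b) is $\lesssim S^{4+2\kappa}(N\delta)^{-\kappa}$. Its sum over $k\le T$ is $\lesssim S^{4+2\kappa}N^{-\alpha}$, which tends to zero.

On $\{\sigma>T\}$, Lemma 4 (a) shows that $\Omega_k'$ holds at the first time $k\le T$ at which $e_k>\delta$ or a particle is bad. Using also Lemma 3, we find that outside an event of probability $o(1)$, $\sigma>T$ implies $\Omega'_T$ and $\max_{k\le T}e_k\le\delta$.

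With $\delta'=1$, the bound is $\lesssim S^{4+2\kappa}\delta^{2+\kappa}N^{-\kappa}$, a negative power of $N$ for small $\alpha$. Apply it to the $\ell$ times preceding $m$, and use Lemma 4 (a) with $1$ in place of $\delta$. For all $m\le T$ we obtain

$$\mathrm P(E_m)\ge c_0/2,\qquad\text{where }E_m=\Omega_m\cap\{u_m\le S(1+\ell)\}. \tag{10}$$

Let $E_m'$ be the part of $E_m$ on which no particle of time at most $m$ is bad. By Lemma 3, $\mathrm P(E_m\setminus E_m')$ is negligible.

*Step 2: unbiasedness forces failures.* Let $k=m+\ell$ and $n=k+\ell\le T$. Put

$$t=2\Lambda SN,\qquad w=NS^{1+4/\kappa},\qquad\mathcal D=\{z:\ h_{k,n}(z)>t\},$$

$$a=\eta_k(h_{k,n}1_{\mathcal D}),\qquad\hat a=\eta_m^NQ_{m,k}(h_{k,n}1_{\mathcal D}),\qquad\Delta=\sum_{j=m+1}^n\eta_m^NQ_{m,j}\big(h_{j,n}1_{\{h_j^*>w\}}\big).$$

We follow the lines of descent that visit $\mathcal D$ at time $k$ and on which $h_j^*\le w$. Let $c_m=1$, and $c_j=1_{\{h_j^*\le w\}}$ for $m<j\le n$, with an extra factor $1_{\mathcal D}$ when $j=k$. Define $\psi_n=c_n$ and $\psi_j=c_jQ_{j,j+1}\psi_{j+1}$. For $j>m$ we have $\psi_j\le c_jh_{j,n}\le w$.

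Let $\chi_j^i$ be the product of $c_m,\dots,c_{j-1}$ along the ancestors of $z_j^i$. By (4),

$$M_j=L_{m,j}\sum_i\omega_j^i\,\chi_j^i\,\psi_j(z_j^i),\qquad m\le j\le n,$$

is a nonnegative martingale. A union bound over the excluded paths gives $\hat a-\Delta\le M_m\le\hat a$.

We work on $E_m'$, conditionally on $\mathcal F_m$. Since $\{\sigma=j\}\in\mathcal F_{j-1}$, the time $\rho=\min(n,\sigma-1)$ is a stopping time. For $m<j\le\rho$, $M_j$ is a sum of conditionally independent terms in $[0,S\Lambda w/N]$. Its conditional variance is thus at most $(S\Lambda w/N)M_{j-1}$, and

$$\mathrm E(M_\rho^2|\mathcal F_m)\le\hat a^2+v\hat a,\qquad v=2\ell S\Lambda w/N\ge1. \tag{11}$$

If $\sigma>n$, then $M_\rho=M_n\le L_{m,n}\le SL_{m,k}$. Moreover $M_n=0$ unless $\eta_k^N(\mathcal D)\ge1/(\Lambda N)$. By (5),

$$\mathrm E(M_\rho1_{\{\sigma>n\}}|\mathcal F_m)\le S\Lambda N\,\eta_m^N(Q_{m,k}1_{\mathcal D})\le S\Lambda N\hat a/t=\hat a/2 .$$

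So a part at least $\hat a/2-\Delta$ of the mean of $M_\rho$ is carried by the event $\{\sigma\le n\}$. If $\Delta\le\hat a/4$, the Cauchy–Schwarz inequality and (11) give this event a conditional probability at least $\hat a/(16(\hat a+v))$. In all cases, that probability is at least $(\min(\hat a,1)-4\Delta)/(32v)$.

If $u_k\ge1/(2S)$, then $\min(\hat a,1)\ge a/(2S)-\theta$ by (7). If $u_k<1/(2S)$, then $L_{m,k}<1/S$ with conditional probability at least $1/2$, by (5) and Markov's inequality. In both cases, on $E'_m$,

$$\mathrm P(m<\sigma\le n|\mathcal F_m)\ge\frac1{32v}\Big(\frac a{2S}-\theta-4\Delta\Big). \tag{12}$$

*Step 3: summation over time.* We have $a=\mathrm P(h_{k,n}(Z_k)>t|\mathbf Y_{:n})$. Lemma 2 and (10) therefore give

$$\mathrm E(a1_{E_m'})/(2S)\gtrsim N^{-\kappa}S^{-\kappa-1}.$$

Each function integrated against $\eta^N_m$ in $\Delta$ is at most $h_{m,n}\le h_m^*$, and its $\eta_m$-integral has mean at most $\vartheta(w)$. So (8), with $u=S(1+\ell)$, gives

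$$\mathrm E(\Delta1_{E_m'})\lesssim S^2w^{-\kappa}=N^{-\kappa}S^{-\kappa-2}.$$

The first term of (12) thus dominates in expectation. As $v\lesssim S^{2+4/\kappa}$, we get, uniformly in $m\le T-2\ell$,

$$\mathrm P(m<\sigma\le m+2\ell)\gtrsim N^{-\kappa}S^{-\kappa-3-4/\kappa}.$$

Summing over $\lfloor T/(2\ell)\rfloor$ disjoint intervals yields $1\gtrsim N^{\alpha}S^{-\kappa-3-4/\kappa}$. This contradicts the choice of $\gamma$. □

## 4 Discussion

### 4.1 SIR vs. FA lifetimes

For each algorithm let $\kappa=\sup\{q\ge0:\mathrm E(H^q)<\infty\}$. This agrees with the tail exponent of Theorem 1 (ii) whenever the latter exists.

**Proposition 1** *Under* (A), $\ \kappa^{\rm FA}/2\le\kappa^{\rm SIR}\le\kappa^{\rm FA}$.

*Proof* By marginalization, $h^{\rm FA}_{0,\infty}(x_0)=\int h^{\rm SIR}_{0,\infty}(x_0,x_1)\,p(x_1|x_0,y_1)\,\mathrm dx_1$. Since $\mathrm E(H^q)=\mathrm E\,\eta_0(h_{0,\infty}^{1+q})$, Jensen's inequality gives $\mathrm E(H^{\rm FA})^q\le\mathrm E(H^{\rm SIR})^q$.

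In (1), the second factor of $H^{\rm SIR}$ has the law of $H^{\rm FA}$. The moments of the first factor are at most those of $H^{\rm FA}$, by the martingale property. The Cauchy–Schwarz inequality then gives $\mathrm E(H^{\rm SIR})^q\le\mathrm E(H^{\rm FA})^{2q}$. □

So the one step advantage of FA found in [1] is never reversed at the level of these exponents. We now show that it can amount to squaring the lifetime. In the same model, the moment estimates fail on the same time scale as the likelihood estimates.

**Proposition 2** *For every $\kappa\ge1$, some HMC satisfying* (A) *has tail exponents $\kappa^{\rm FA}=\kappa$ and $\kappa^{\rm SIR}=\kappa/2$. For some indicator function $f$ and every $\alpha>0$, with probability tending to one, $|\widehat\Theta_n-\Theta_n|>1/7$ occurs before time $N^{\kappa+\alpha}$ for FA, and before time $N^{\kappa/2+\alpha}$ for SIR.*

*Proof* Let $p_j\propto j^{-1-\kappa}$, $j\ge1$. The state is $X_n=(J_n,A_n,B_n,F_n)$, with $A_n,B_n\in\{1,\dots,J_n\}$ and $F_n\in\{0,1\}$. We observe $Y_n=(J_n,B_n)$. Each transition is one of two equally likely moves.

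- *Keep:* $J_{n+1}=J_n$, $B_{n+1}=A_n$, and $F_{n+1}=1$ with probability $2/3$.
- *Refresh:* $J_{n+1}\sim p$, $B_{n+1}$ is uniform, and $F_{n+1}=1$ with probability $1/3$.

In both cases $A_{n+1}$ is a new uniform draw. The refresh move ensures (A).

Given $\mathbf Y_{:n}$, $A_n$ is uniform, and it only influences $Y_{n+1}$. Hence $H^{\rm FA}=p(Y_1|X_0)/p(Y_1|\mathbf Y_{:0})\le J_0$. After a keep move with $J_0=j$, it equals $(j+p_j)/(1+p_j)\ge j/2$. Likewise $H^{\rm SIR}\le J_0J_1$, and $H^{\rm SIR}\ge J_0^2/4$ after two keep moves. This gives both exponents.

Let $f$ be the coordinate $F$. Consider a refresh move to a value $J=j$, followed by two keep moves, with $j\ge2N$ for FA and $j\ge2\sqrt N$ for SIR. In disjoint triples of steps, this pattern occurs independently with probability of order $N^{-\kappa}$ and $N^{-\kappa/2}$ respectively.

We claim that, with conditional probability at least $1/2$, one of the two keep moves starts with no particle carrying the true value of $A$. For FA this is clear, since $N/j\le1/2$.

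For SIR, the mean number of correct particles before the first keep move is $N/j$. If there is at least one, the others receive a total weight of at most $Np_j/j\le N/j^3$. The expected number of distinct values of $A$ left by resampling, counted on that event, is thus at most $N/j+N^2/j^3\le5j/16$. The next true value is uniform and independent of these, which proves the claim.

When no particle is correct, all new flags have mean $1/3$. By Markov's inequality, $\widehat\Theta_n\le1/2$ with probability at least $1/3$. On the other hand $\Theta_n=(2+p_j)/(3+3p_j)\to2/3$. For large $N$, each occurrence of the pattern thus produces the stated error with conditional probability at least $1/6$, and the number of occurrences tends to infinity. □

### 4.2 Scope of the result

*Remark 1* The exponent is the same for the three resampling schemes, and every hybrid algorithm of §2 has the exponent of FA. The rule based on $1/\sum_i(w_n^i)^2$ used in [1] does not by itself keep each weight of order $1/N$. It is covered once the safeguard of §2 is added.

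*Remark 2* In the SIR algorithm, the weighted estimate computed before resampling is $\nu_n(f)$. By Lemma 4 (a), it enjoys the same guarantee as $\widehat\Theta_n$ in Theorem 1 (i).

*Remark 3* Theorem 1 (ii) concerns the likelihood estimate. No such statement can hold for every $f$, as a constant $f$ shows. Proposition 2 shows that the exponent in (i) cannot be improved in general, even if only $\widehat\Theta_n$ is monitored.

## 5 Two models

### 5.1 ARCH model

Let

$$X_{n+1}=\sqrt{\beta_0+\beta_1X_n^2}\;U_n,\qquad Y_n=X_n+V_n,$$

with independent $U_n\sim\mathcal N(0,1)$ and $V_n\sim\mathcal N(0,R)$. Let $\varphi=(1+\sqrt5)/2$.

**Proposition 3** *Let $\beta_0,\beta_1,R>0$ and $\mathrm E\log(\beta_1U_0^2)<0$, that is, $\beta_1<3.56\ldots$ The stationary model satisfies* (A), *and $\mathrm P(H>t)=t^{-\varphi+o(1)}$ for both algorithms.*

*Proof* For small $r>0$ we have $\mathrm E(\beta_1U_0^2)^{r/2}<1$. So $1+|x|^r$ satisfies a geometric drift condition towards a compact set, and (A) follows from [22, Theorem 15.0.1]. By scaling we take $R=1$. Let $s_0^2(x)=\beta_0+\beta_1x^2$ and $s_1^2(x)=s_0^2(x)+1$.

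*Shape of the filter.* We first show that $\log p_{k|k-1}$ is Lipschitz, uniformly in the data. Its derivative at $x$ is

$$-x\,\mathrm E\big(s_0^{-2}(X_{k-1})\,\big|\,X_k=x,\mathbf Y_{:k-1}\big).$$

The conditional pdf of $|X_{k-1}|$ at $z\ge0$ is proportional to

$$\Big[\mathcal N(x;0,s_0^2(z))\,e^{-(1+1/\beta_0)z^2/2}\Big]\times\Big[\cosh(zY_{k-1})\,e^{z^2/(2\beta_0)}p_{k-1|k-2}(z)\Big].$$

The second bracket is nondecreasing, because $p_{k-1|k-2}$ is a mixture of centered Gaussians with variances at least $\beta_0$. As $s_0^{-2}$ decreases, dropping that bracket can only increase the expectation.

For large $|x|$, the first bracket has total mass at least $e^{-C|x|}$ (take $z$ near $\sqrt{|x|}$). Its mass on $\{s_0^2(z)\le\epsilon|x|\}$ is at most $Ce^{-|x|/(2\epsilon)}$. With $\epsilon$ small, the expectation is thus $O(1/|x|)$, which proves the Lipschitz property. By Bayes' rule,

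$$\big|\log p_{k|k}(z)+(z-Y_k)^2/2\big|\le C(1+|z-Y_k|). \tag{13}$$

*Upper bound.* For $s=s_0$ or $s_1$, and $\xi=s(X_k)u$, let

$$D_k(s,u)=\frac{\mathcal N(\xi;0,s^2(X_k))}{\int\mathcal N(\xi;0,s^2(z))\,p_{k|k}(z)\,\mathrm dz}.$$

Let $0<\lambda\le1$. Restrict the integral to $z$ of the sign of $Y_k$ with $|z|-|Y_k|\in[\lambda|V_k|,\lambda|V_k|+1]$. There $\lambda s(X_k)\le s(z)\le C(1+|V_k|)s(X_k)$, so (13) gives

$$\log D_k(s,u)\le-\frac{u^2}2+\frac{u^2}{2\lambda^2}+\frac{\lambda^2V_k^2}2+C(1+|V_k|).$$

Take $\lambda^2=\min(1,|u/V_k|)$. The quadratic part becomes $|uV_k|-u^2/2$ if $|u|\le|V_k|$, and $V_k^2/2$ otherwise. The largest eigenvalue of $\left(\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right)$ is $1/\varphi>1/2$, so in both cases

$$\log D_k(s,u)\le\frac{u^2+V_k^2}{2\varphi}+C(1+|V_k|). \tag{14}$$

If $s(X_k)\le M$, we can instead take $|z|-|Y_k|\in[\sqrt{|u|},\sqrt{|u|}+1]$, which gives

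$$\log D_k(s,u)\le C_M(1+|u|+|V_k|). \tag{15}$$

Let $u=Y_1/s_1(X_0)$, so that $|u|\le|U_0|+|V_1|/s_1(X_0)$. The product $\bar H=D_0(s_1,u)D_1(s_0,U_1)$ is the density at $Z_0$, w.r.t. $\eta_0$, of the law of $Z_0=(X_0,X_1)$ given $(\mathbf Y,X_2)$. By Jensen's inequality,

$$\mathrm E(H^{\rm FA})^q\le\mathrm E(H^{\rm SIR})^q\le\mathrm E\bar H^q .$$

Fix $M\ge1$. Bound $D_1$ by (14). Bound $D_0$ by (14) if $s_1(X_0)>M$, and by (15) otherwise. With the standard Gaussian vector $\zeta=(U_0,V_0,U_1,V_1)$ we get

$$\log\bar H\le(1+2/M)\frac{|\zeta|^2}{2\varphi}+C_M(1+|\zeta|).$$

Since $M$ is arbitrary, all moments of order $q<\varphi$ are finite.

*Lower bound.* By the Lipschitz property, the pdf of $X_0$ is at least $ce^{-C|x|}$. For large $r$, the event

$$X_0\in[r,r+1],\qquad|Y_0|\le1,\qquad U_0\in[r/\varphi,r/\varphi+1],\qquad|V_1|\le1$$

thus has probability at least $\exp(-(1+\varphi^{-2})r^2/2-Cr)$. On this event, $\log p(Y_1|X_0)=-r^2/(2\varphi^2)+O(r)$, and $b:=|Y_1|/\sqrt{\beta_1}=r^2/\varphi+O(r)$.

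Put $w=s_1(z)/\sqrt{\beta_1}$. Then $w^2-z^2$ is constant and $w^2+b^2/w^2\ge2b+(w-\sqrt b)^2$. By (13),

$$p(Y_1|\mathbf Y_{:0})\le C\int e^{-w^2/2-b^2/(2w^2)+Cw}\,\mathrm dz\le e^{-b+Cr}.$$

Since $2-1/\varphi=1+\varphi^{-2}$, we obtain for both algorithms

$$\log h_{0,1}(Z_0)\ge\frac{(1+\varphi^{-2})r^2}{2\varphi}-Cr .$$

Hence $\mathrm P(h_{0,1}(Z_0)>t)\ge t^{-\varphi-o(1)}$. Finally, the likelihood ratio $h_{0,1}(Z_0)/H$ has conditional mean at most one given $(Z_0,\mathbf Y_{:1})$. So $\mathrm P(H>t/2)\ge\mathrm P(h_{0,1}(Z_0)>t)/2$. □

In the sense of Corollary 1, both filters therefore last about $N^{1.618}$ steps, for all parameters in this range.

### 5.2 Gaussian model

Let $X_{n+1}=\mathbf FX_n+U_n$ and $Y_n=\mathbf CX_n+V_n$, with independent centered Gaussian noises of covariances $\mathbf Q,\mathbf R>0$. We assume that $\mathbf F$ has spectral radius less than one, so (A) holds. The optimal CID is $\mathcal N(\mathbf Bx_{n-1}+\mathbf Ky_n,\boldsymbol\Sigma)$, where

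$$\boldsymbol\Sigma=(\mathbf Q^{-1}+\mathbf C^T\mathbf R^{-1}\mathbf C)^{-1},\qquad\mathbf B=\boldsymbol\Sigma\mathbf Q^{-1}\mathbf F,\qquad\mathbf K=\boldsymbol\Sigma\mathbf C^T\mathbf R^{-1}.$$

Let $\mathbf P$ be the covariance of $p_{0|0}$. The information matrix of $Y_1$ about $X_0$ is $\boldsymbol\Gamma=\mathbf F^T\mathbf C^T(\mathbf{CQC}^T+\mathbf R)^{-1}\mathbf{CF}$. That of $\mathbf Y_{1:\infty}$ is the limit $\mathbf J$ of the backward Riccati iteration, started at zero, for

$$\mathbf J=\boldsymbol\Gamma+\mathbf B^T\mathbf J(\mathbf I+\boldsymbol\Sigma\mathbf J)^{-1}\mathbf B. \tag{16}$$

**Proposition 4** *Let $\mathbf J\ne0$, and let $\mu^{\rm FA}$ and $\mu^{\rm SIR}$ be the largest eigenvalues of*

$$\mathbf{PJ}\qquad\text{and}\qquad\begin{pmatrix}\mathbf P&0\\0&\boldsymbol\Sigma\end{pmatrix}\begin{pmatrix}\boldsymbol\Gamma+\mathbf B^T\mathbf{JB}&\mathbf B^T\mathbf J\\\mathbf{JB}&\mathbf J\end{pmatrix}.$$

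*For each algorithm, $\mathrm P(H>t)=t^{-\kappa+o(1)}$ with $\kappa=\sqrt{1+1/\mu}$. If $\mathbf F$ is invertible and $(\mathbf F,\mathbf C)$ is observable, then $\kappa^{\rm FA}>\kappa^{\rm SIR}$.*

*Proof* The variable $W=X_1-\mathbf BX_0-\mathbf KY_1$ is $\mathcal N(0,\boldsymbol\Sigma)$ and independent of $(X_0,\mathbf Y_{:1})$. Let $\xi=X_0$ for FA and $\xi=(X_0,W)$ for SIR. In both cases $H=p(\xi|\mathbf Y)/p(\xi|\mathbf Y_{:0})$. By (2), each matrix in the statement is the covariance of $\xi$ given $\mathbf Y_{:0}$, multiplied by the precision that the later data add.

Let $\mu_j$ be its eigenvalues and $\lambda_j^2=\mu_j/(1+\mu_j)$. In suitable coordinates, the two conditional covariances of $\xi$ are $\mathbf I$ and $\mathrm{diag}(1-\lambda_j^2)$. Hence, with independent standard Gaussian variables $a_j,b_j$,

$$\log H=\text{const}+\frac12\sum_j\Big[\big(\lambda_ja_j+\sqrt{1-\lambda_j^2}\,b_j\big)^2-b_j^2\Big].$$

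The $j$th quadratic form has trace $0$ and determinant $-\lambda_j^2$, so its eigenvalues are $\pm\lambda_j$. The tail exponent is therefore $1/\max_j\lambda_j$.

Under the last assumptions, $\mathbf B$ and $\mathbf J$ are invertible. By (16),

$$\boldsymbol\Gamma+\mathbf B^T\mathbf{JB}-\mathbf J=\mathbf B^T\mathbf J(\boldsymbol\Sigma^{-1}+\mathbf J)^{-1}\mathbf{JB}>0 .$$

Restricting the Rayleigh quotient for $\mu^{\rm SIR}$ to vectors $(x,0)$ gives $\mu^{\rm SIR}>\mu^{\rm FA}$. □

For the scalar model of [1, §5.2], where $\mathbf F=0.9$, $\mathbf C=1$ and $\mathbf R=5$, the formulas give the following values.

| $\mathbf Q$ | $\kappa^{\rm FA}$ | $\kappa^{\rm SIR}$ |
|---|---|---|
| 0.01 | 5.07 | 4.70 |
| 2 | 1.92 | 1.70 |
| 10 | 2.40 | 2.18 |

## 6 Conclusion

We studied the optimal SIR and FA algorithms, started in steady state, on data from a stationary HMC satisfying (A). When the ratio $H$ has a tail exponent $\kappa$, the moment and likelihood estimates remain jointly accurate for about $N^\kappa$ steps, and the likelihood estimate fails on that same time scale. Resampling before sampling never lowers the exponent and at most doubles it. Both extremes occur: the exponent doubles in the model of Proposition 2, and it is the golden ratio for both algorithms in stationary ARCH models. Misspecified data, and the time at which a prescribed moment estimate first fails in a general model, are not covered here.
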